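\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[linesnumbered,algoruled,boxed,lined]{algorithm2e}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\pa}{pa}

\begin{document}

\title{Recovering the Hidden Nodes of a Max-Linear Bayesian Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Max-linear Bayesian networks (MLBNs) describe how extreme events spread through a system. Existing discovery algorithms assume that every node is observed, or aim only at relations among the observed nodes. We show that the hidden part of an MLBN can itself be recovered. For every directed graph, with any set of hidden nodes and possibly with feedback, and for generic weights, the observed distribution determines a \emph{reduced network}. It contains every hidden node whose critical paths branch, together with weighted edges into, out of and between hidden nodes. The reduced network is a complete invariant of the observed model, and it yields a list of all sparsest representations. We give a polynomial-time algorithm, \texttt{Forkstar}, which under tail and signal-strength conditions recovers it from $O(\log n)$ slightly perturbed samples, where $n$ is the number of nodes. This order is optimal. We also obtain sharp bounds on the effect of every intervention on observed nodes.
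\end{abstract}
\maketitle

\section{Introduction}

A structural equation model explains a random vector by a directed graph, computing each variable from its parents and from its own source of noise \cite{Pearl}. In practice only some variables are recorded, and the others act as hidden causes. How much the data reveal about them depends on the form of the equations. Conditional independence (CI) gives partial information on ancestral relations among the observed variables \cite{SGS}. More is known for linear equations with non-Gaussian noise: see \cite{AHZ} for conditions under which the hidden structure is identifiable, and \cite{DASZ} for the equivalence classes when cycles are also allowed.

This paper concerns the max-linear Bayesian networks (MLBNs) of Gissibl and Kl\"uppelberg \cite{GK}, which are given by
\begin{equation}\label{eq:model}
X_v=\bigvee_{u\in\pa(v)}c_{uv}X_u\vee Z_v .
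\end{equation}
Here $\vee$ is the maximum, the weights $c_{uv}$ are positive, and the innovations $Z_v$ are independent. These models are used for floods and financial losses. In both settings, many of the places where a shock starts or spreads are not monitored.

Causal discovery for MLBNs is well developed when all nodes are observed. The distribution then determines the weighted transitive reduction, which keeps the edges that are unique heaviest paths \cite{GKL}. Am\'endola, Hollering and Nowell \cite{AHN} recover its skeleton and some of its orientations with their algorithm \texttt{PCstar}, from an oracle for the $C^*$-separation criterion of \cite{AKLT}. Root-directed trees can be learned from noisy data \cite{TBK}. Less is known with hidden nodes. In the related heavy-tailed linear models, a causal order of the observed variables can still be found \cite{GMPE}. The closest results to ours are the following two. Krali, Davison and Kl\"uppelberg \cite{KDK} characterize when the observed variables form an MLBN by themselves, and they detect confounding in certain cases. Asenova and Segers \cite{AS} characterize when the weights are identifiable, for a \emph{known} graph that is a tree of transitive tournaments with one source. None of these works reconstructs an unknown hidden graph.

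Here we solve that problem for all graphs and generic weights. We make no assumption on the number or position of the hidden nodes, they need not have children of their own with no other parents, and cycles are allowed. We define the \emph{reduced network}, which extends the weighted transitive reduction to hidden nodes. We prove that two generic networks generate the same observed distributions exactly when their reduced networks agree. No representation has fewer nodes or edges than the reduced network, and those of the same size are obtained by moving the heads of its edges independently of one another. We then give an algorithm that recovers the reduced network in polynomial time from logarithmically many samples. It needs no CI oracle, and its exponent does not depend on the in-degree. Finally, we find the exact range of interventional distributions that are compatible with the observations.

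The main idea is that each value of $X_i/X_j$ that occurs with positive probability corresponds to one node, observed or hidden, at which heaviest paths to $i$ and $j$ part. When the ratio takes that value, the variable at this node is a fixed multiple of $X_i$, so it is temporarily observed. Reconstruction from the branch points of paths also appears in network tomography \cite{BDEM}, where the data are path lengths.

Section~\ref{sec:prelim} introduces the model, generic weights and the reduced network. Section~\ref{sec:ident} proves the identifiability theorem. Section~\ref{sec:alg} develops \texttt{Forkstar} and a matching lower bound on the sample size. Section~\ref{sec:out} treats interventions and lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph terminology}
A \emph{network} $(\cg,C)$ is a directed graph $\cg=(V,E)$ without loops, with a weight $c_{uv}>0$ on each edge $u\to v$ and a set $O\subseteq V$ of \emph{observed} nodes. The other nodes are \emph{hidden}, and $n=|V|$. Walks and paths are directed, and a path has no repeated node. The \emph{weight} of a walk is the product of its edge weights. We require every directed cycle to have weight less than $1$. In particular, every weighted DAG is a network.

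Let $c^*_{uv}$ be the largest weight of a walk from $u$ to $v$, with $c^*_{vv}=1$ and with $c^*_{uv}=0$ if there is no walk. A walk attaining it is a path, called \emph{critical}. We have
\begin{equation}\label{eq:star}
c^*_{uw}\ge c^*_{uv}c^*_{vw},\qquad\text{and}\qquad c^*_{uv}c^*_{vu}<1\ \text{ if }u\ne v .
\end{equation}
Vectors are compared coordinatewise.

\subsection{Max-linear models with hidden nodes}
The innovations are independent and take values in $(0,\infty)$. Their distribution functions are continuous and strictly increasing there, and are otherwise arbitrary. Substituting \eqref{eq:model} into itself repeatedly shows that its unique solution is $X_v=\bigvee_u c^*_{uv}Z_u$.

The \emph{profile} of a node $v$ is the vector $b_v=(b_{vi})_{i\in O}$ with $b_{vi}=c^*_{vi}$. Its support is denoted by $D(v)$. Thus
\[
X_O=\bigvee_{v\in V}Z_v\,b_v .
\]
A network \emph{generates} a law $P$ if $X_O\sim P$ for some innovations. By \eqref{eq:star} we have $b_u\ge c^*_{uv}b_v$. Taking $v=i\in O$ gives the following, in every network:
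\begin{equation}\label{eq:obs}
b_i\text{ is the smallest multiple of a profile whose $i$-th coordinate is }1 .
\end{equation}

Replacing a hidden variable $X_w$ by $\lambda X_w$ multiplies the weights into $w$ by $\lambda$, and divides $b_w$ and the weights out of $w$ by $\lambda$. This cannot be seen in $X_O$. We call two networks \emph{isomorphic} if they differ by such rescalings and by the names of the hidden nodes.

The usual constraint-based method for hidden variables, the FCI algorithm \cite{SGS}, can give wrong answers in this model.

\begin{example}
Let $1,2,3,4$ be observed and $u,v$ hidden. Take edges from $u$ to $1,2,3$, from $v$ to $2,4$, and from $2$ and $3$ to $4$. Suppose $c_{u3}c_{34}>c_{u2}c_{24}$ and $c_{v4}>c_{v2}c_{24}$. Then
\[
X_4=c_{34}X_3\vee c_{24}Z_2\vee c_{v4}Z_v\vee Z_4,
\]
so $X_1$ and $X_4$ are independent given $X_3$. Under $C^*$-separation, no observed set separates $1$ from $2$, or $2$ from $4$. Every observed set containing $2$ connects $1$ and $4$, through $1\leftarrow u\to2\leftarrow v\to4$. The collider rule of FCI therefore concludes that $2$ is not an ancestor of $4$, although $2\to4$ is an edge.
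\end{example}

\subsection{Forks and generic weights}
As in \cite{AHN,BFHN}, we ask that critical paths be unique.
\begin{itemize}
\item[(G1)] For all $v\in V$ and $i\in D(v)$ there is only one critical path $\pi(v,i)$ from $v$ to $i$.
\end{itemize}
Under (G1), a node $x$ lies on $\pi(v,i)$ if and only if $b_{vi}=c^*_{vx}b_{xi}$. In that case $\pi(v,i)$ consists of the unique critical path from $v$ to $x$ followed by $\pi(x,i)$. Hence the paths $\pi(v,i)$, $i\in D(v)$, form a tree $T_v$ with root $v$.

For $i,j\in D(v)$, the \emph{fork} $m(v;i,j)$ is the last node common to $\pi(v,i)$ and $\pi(v,j)$. We allow $i=j$, so that $m(v;i,i)=i$. The \emph{forks of $v$} are thus the nodes of $T_v$ that are observed or have at least two children in $T_v$. If $x=m(v;i,j)$, then $m(x;i,j)=x$ and $b_{vi}/b_{vj}=b_{xi}/b_{xj}$. Our second condition says that equal ratios arise only in this way. Define the \emph{margin}
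\[
\delta=\min\Bigl\{\Bigl|\log\frac{b_{ui}b_{vj}}{b_{uj}b_{vi}}\Bigr| \;:\; i,j\in D(u)\cap D(v),\ m(u;i,j)\ne m(v;i,j)\Bigr\},
\]
with $\min\emptyset=\infty$.
\begin{itemize}
\item[(G2)] The margin $\delta$ is positive.
\end{itemize}
A network is \emph{generic} if it satisfies (G1) and (G2). The next result justifies the name, and shows that for random weights the margin is typically at least an inverse polynomial in $n$. The second part adapts the proof of the isolation lemma \cite{MVV}.

\begin{proposition}\label{prop:generic}
For a fixed graph, the non-generic weights lie in finitely many hyperplanes of the space of log-weights. Suppose the log-weights are independent, have densities bounded by $\phi$, and almost surely define a network. Then $\PP(\delta<\eta)\le10\,\phi\,|E|\,n^4\eta$ for all $\eta>0$.
\end{proposition}

\begin{proof}
Condition (G1) can fail only if two distinct paths have equal weight. Assume it holds, and let $x=m(u;i,j)$. The difference of the edge incidence vectors of $\pi(u,i)$ and $\pi(u,j)$ has positive part $\pi(x,i)$, so it determines $x$. Therefore, if $m(u;i,j)\ne m(v;i,j)$, the quantity $f=\log(b_{ui}b_{vj}/b_{uj}b_{vi})$ is locally a nonzero integer linear form in the log-weights. Only finitely many forms occur, which proves the first claim.

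Fix $u,v,i,j$, an edge $e$, and all log-weights except the one of $e$, which we call $y$. Then $f$ is a signed sum of four functions $\max(A,B+y)$, with $A,B\in[-\infty,\infty)$. So it has at most five linear pieces, all of integer slope. The set of $y$ at which the slope is nonzero and $|f|<\eta$ has length at most $10\eta$. If the forks differ, the slope is nonzero for some $e$. A union bound over $e,u,v,i,j$ completes the proof.
\end{proof}

\subsection{The reduced network}
\begin{definition}
Let $(\cg,C)$ be generic. A node $v$ is \emph{essential} if $v=m(v;i,j)$ for some $i,j\in D(v)$. The \emph{reduced network} $(\cg^\red,C^\red)$ has as its nodes the set $W$ of essential nodes. It has an edge $v\to x$ of weight $c^*_{vx}$ whenever $x\neq v$ is a fork of $v$ and no fork of $v$ lies strictly between $v$ and $x$ in $T_v$. The \emph{block} of this edge is the set of $i\in D(v)$ such that $x$ lies on $\pi(v,i)$.
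\end{definition}

Every fork, and in particular every observed node, is essential. If $O=V$, the reduced network is the weighted transitive reduction. If $\cg$ is acyclic, so is $\cg^\red$.

For a nonempty set $A\subseteq D(v)$, the last node common to all paths $\pi(v,i)$, $i\in A$, equals $m(v;i,j)$ for some $i,j\in A$. Indeed, either one of the paths ends there, or two of them leave it by different edges. Apply this to the set of all $i$ for which $\pi(v,i)$ starts with a given edge. For $v\in W$ we obtain three facts:
\begin{itemize}
\item The blocks of the edges leaving $v$, called the \emph{blocks of $v$}, partition $D(v)\setminus\{v\}$.
\item Nodes $i,j\in D(v)$ lie in a common block if and only if $m(v;i,j)\ne v$.
\item Each edge $v\to x$ of $\cg^\red$ has a \emph{witness}, that is, a pair $(i,j)$ in its block with $m(v;i,j)=x$.
\end{itemize}

Finally, for distinct $v,w\in W$ with $D(w)\subseteq D(v)$, put
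\[
\lambda_{vw}=\min_{i\in D(w)}\frac{b_{vi}}{b_{wi}},\qquad S_{vw}=\{i\in D(w): b_{vi}=\lambda_{vw}b_{wi}\}.
\]
We call $S_{vw}$ a \emph{tight set} of $v$. These are the usual quantities for solving max-linear systems \cite{But}.

\section{Identifiability in partially observed MLBNs}\label{sec:ident}

This section proves our main theorem.

\begin{theorem}\label{thm:main}
Let $(\cg,C)$ be a generic network and $P$ a law that it generates.
\begin{enumerate}
\item The law $P$ determines $(\cg^\red,C^\red)$ up to isomorphism.
\item Every network that generates $P$, generic or not, has at least as many nodes and at least as many edges as $\cg^\red$.
\item Up to isomorphism, the networks that generate $P$ and attain both bounds are exactly the following. For each edge $v\to x$ of $\cg^\red$, choose any node $w$ for which $S_{vw}$ is the block of that edge, and replace the edge by $v\to w$ with weight $\lambda_{vw}$.
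\item The networks in (3) include $(\cg^\red,C^\red)$. They are all generic, and they all generate the same laws as $(\cg,C)$.
\end{enumerate}
\end{theorem}

We first recover the profiles as an unlabelled set of rays. This is the uniqueness of the exponent measure of a max-infinitely divisible law \cite{BR}. For heavy-tailed innovations the rays are the atoms of the angular measure used in \cite{AS,KDK}.

\begin{lemma}\label{lem:rays}
Let any network generate $P$. Then $P$ determines the set of rays $\{tb_v:t>0\}$ with $b_v\ne0$. For each ray it also determines the law of the maximum of those vectors $Z_vb_v$ that lie on it.
\end{lemma}

\begin{proof}
Give $(0,\infty)$ the measure under which $(t,\infty)$ has mass $-\log\PP(Z_v\le t)$. Push it forward by $t\mapsto tb_v$, and let $\Lambda$ be the sum of these measures over all $v$ with $b_v\neq0$. By independence, the distribution function $F$ of $P$ satisfies
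\[
-\log F(\mathbf z)=\Lambda(\{\mathbf y:\mathbf y\not\le\mathbf z\}),\qquad \mathbf z\in(0,\infty)^O .
\]
Fix $\mathbf z_0\in(0,\infty)^O$. The restriction of $\Lambda$ to $\{\mathbf y\not\le\mathbf z_0\}$ is finite, and it gives the box $[0,\mathbf z]$ the mass $\log F(\mathbf z)-\log F(\min(\mathbf z,\mathbf z_0))$. These masses determine a finite measure on $[0,\infty)^O$. Letting $\mathbf z_0\to0$, we see that $P$ determines $\Lambda$. The support of $\Lambda$ away from the origin is the union of the rays. The restriction of $\Lambda$ to one ray gives the logarithm of the distribution function of the stated maximum.
\end{proof}

For the next two lemmas the network is generic.

\begin{lemma}\label{lem:fork}
Suppose $w=m(w;i,j)$.
\begin{enumerate}
\item If $b_u$ is positive and proportional to $b_w$ on $\{i,j\}$, then $m(u;i,j)=w$. Hence $b_u\ge c^*_{uw}b_w$, with equality at $i$ and $j$.
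\item If $v=m(v;k,l)$, and $b_v,b_w$ are positive and proportional on $\{i,j,k,l\}$, then $v=w$.
\end{enumerate}
Moreover, each ray in Lemma~\ref{lem:rays} contains the profile of exactly one essential node.
\end{lemma}

\begin{proof}
Part (1) is (G2). In (2), part (1) gives $b_{vi}=c^*_{vw}b_{wi}$ and $b_{wk}=c^*_{wv}b_{vk}$. Proportionality forces $c^*_{vw}c^*_{wv}=1$, so $v=w$ by \eqref{eq:star}. In particular, distinct essential nodes lie on distinct rays. Now let $b_u\ne0$, and let $x$ be the last node common to all paths $\pi(u,i)$. Then $x$ is a fork, hence essential, and $b_u=c^*_{ux}b_x$.
\end{proof}

For $w\in W$, let $\widetilde Z_w$ be the maximum of $c^*_{uw}Z_u$ over the nodes $u$ whose profile lies on the ray of $w$. These variables are again innovations, and
\begin{equation}\label{eq:merge}
X_O=\bigvee_{w\in W}\widetilde Z_w\,b_w .
\end{equation}
Any family of innovation laws for the $\widetilde Z_w$ can be obtained in this way, by taking roots of their distribution functions.

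\begin{lemma}\label{lem:tight}
Let $v\in W$.
\begin{enumerate}
\item Every tight set of $v$ is contained in a block of $v$.
\item Let $v\to x$ be an edge of $\cg^\red$ with block $S$. Then $\lambda_{vx}=c^*_{vx}$ and $S_{vx}=S$. If also $S_{vw}=S$, then $\lambda_{vw}b_w\ge\lambda_{vx}b_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $i,j\in S_{vw}$, possibly equal, satisfy $m(v;i,j)=v$. Lemma~\ref{lem:fork}(1) gives $b_w\ge c^*_{wv}b_v$, with equality at $i$. Also $b_v\ge\lambda_{vw}b_w$, with equality at $i$. Hence $\lambda_{vw}c^*_{wv}=1$ and $b_v=\lambda_{vw}b_w$. This is impossible, since $v$ and $w$ lie on distinct rays. So any two elements of $S_{vw}$ lie in a common block.

(2) We have $b_v\ge c^*_{vx}b_x$, with equality at $i\in D(x)$ exactly when $x$ lies on $\pi(v,i)$. This proves the first claim. Now let $S_{vw}=S$, and let $(i,j)$ be a witness of $v\to x$. The profiles of $w$, $v$ and $x$ are proportional on $\{i,j\}$. By Lemma~\ref{lem:fork}(1), $b_w\ge c^*_{wx}b_x$ with equality at $i$. The vectors $\lambda_{vw}b_w$ and $\lambda_{vx}b_x$ both equal $b_{vi}$ at $i$, so the first dominates the second.
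\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) By Lemmas~\ref{lem:rays} and~\ref{lem:fork}, $P$ determines one ray for each essential node. Statement \eqref{eq:obs} identifies the ray and the profile of each observed node. Choose a vector on each remaining ray, which amounts to rescaling the hidden nodes. We can now compute all $\lambda_{vw}$ and $S_{vw}$. By Lemma~\ref{lem:tight}, the blocks of $v$ are its maximal tight sets. The head $x$ of the edge with block $S$ is the node with the smallest vector $\lambda_{vx}b_x$ among those with $S_{vx}=S$. The weight of this edge is $\lambda_{vx}$.

(2) Let $(\cg',C')$ generate $P$, with profiles $b'$. By Lemma~\ref{lem:rays}, each node $u$ of $\cg'$ with $b'_u\ne0$ lies on the ray of a node $\varphi(u)\in W$, and $\varphi$ is onto. This gives the bound on nodes. By \eqref{eq:obs}, $\varphi(i)=i$ for $i\in O$.

Fix $v\in W$, a block $S$ of $v$, and $i\in S$. Follow a critical path of $\cg'$ from a node of $\varphi^{-1}(v)$ to $i$. Since $i\ne v$, the path contains an edge $u\to u'$ with $\varphi(u)=v$ and $w:=\varphi(u')\ne v$. We have $b'_u\ge c'_{uu'}b'_{u'}$, with equality at $i$. Hence $i\in S_{vw}$, and $S_{vw}\subseteq S$ by Lemma~\ref{lem:tight}(1). So the edge $u\to u'$ determines the pair $(v,S)$. These pairs correspond to the edges of $\cg^\red$, which gives the bound on edges.

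(3) and (4). Suppose $(\cg',C')$ attains both bounds. Then $\varphi$ is a bijection, and after an isomorphism $b'=b$. Each pair $(v,S)$ yields exactly one edge $v\to w$ in the argument above, and there are no other edges. All $i\in S$ yield the same edge, so $S_{vw}=S$ and $c'_{vw}=\lambda_{vw}$. Thus $(\cg',C')$ has the stated form.

Conversely, let $(\cg',C')$ have this form. The reduced network is an example, by Lemma~\ref{lem:tight}(2). Every edge $v\to w$ satisfies $b_v\ge c'_{vw}b_w$. A cycle of weight $\omega$ through this edge gives $b_v\ge c'_{vw}b_w\ge\omega b_v$. Since $b_v$ and $b_w$ are not proportional, $\omega<1$. So $(\cg',C')$ is a network.

Multiplying the edge inequalities shows that every path from $v$ to $i\in O$ has weight at most $b_{vi}$. Equality holds exactly when $i$ lies in the tight set of each edge of the path. If $i\in D(v)\setminus\{v\}$, exactly one edge leaving $v$ has $i$ in its tight set. Following such edges we cannot close a cycle, since it would have weight $1$. We therefore arrive at $i$. This shows that $b'=b$ and that (G1) holds.

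In $\cg'$, the critical paths from $v$ to $i$ and $j$ part at $v$ exactly when $i,j$ do not lie in a common block of $v$. So if $x$ is the fork of $(u;i,j)$ in $\cg'$, then $m(x;i,j)=x$ in $\cg$. The profiles of $u$ and $x$ are proportional on $\{i,j\}$, so $x=m(u;i,j)$ by Lemma~\ref{lem:fork}(1). The forks in the two networks thus agree, and (G2) holds in $\cg'$. Finally, by \eqref{eq:merge} and the sentence after it, the two networks generate the same laws.
\end{proof}

Parts (1) and (4) show that the reduced network is a complete invariant.

\begin{corollary}
Two generic networks generate a common law if and only if their reduced networks are isomorphic. In that case they generate exactly the same laws.
\end{corollary}

If the true graph is known to be acyclic, one keeps the acyclic members of the list in Theorem~\ref{thm:main}(3).

\begin{example}
Let $O=\{1,2\}$, and let the only edges go from hidden nodes to both $1$ and $2$. For generic weights every hidden node is essential. So two observed variables reveal the number of their hidden common causes, however large it is.

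Take two of them, with $b_u=(2,1)$ and $b_v=(1,2)$. Then $S_{uv}=\{2\}$, $S_{vu}=\{1\}$ and $\lambda_{uv}=\lambda_{vu}=1/2$. We may replace $u\to2$ by $u\to v$, and independently $v\to1$ by $v\to u$. There are four sparsest networks, three of them acyclic.
\end{example}

\begin{example}\label{ex:polytree}
Let the skeleton of $\cg$ be a tree, and let each hidden node have at least two children. The fork $m(v;i,j)$ lies on the skeleton path between $i$ and $j$ and does not depend on $v$. Hence all weights are generic, $\delta=\infty$ and $\cg^\red=\cg$. If $D(w)\subseteq D(v)$ and $w=m(w;i,j)$, then $w=m(v;i,j)$ is a descendant of $v$, and $S_{vw}=D(w)$. This is a block of $v$ only if $w$ is a child of $v$. So $(\cg,C)$ is the unique sparsest network for each of its laws.
\end{example}

\section{The Forkstar algorithm for partially observed MLBNs}\label{sec:alg}

The proof of Theorem~\ref{thm:main} uses whole profiles. In a deep network most of their entries are exponentially small and cannot be estimated efficiently. We now show that the large entries suffice, and that they can be found by looking at three variables at a time.

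Fix $\gamma\in(0,1/2]$ and $\varepsilon\in[0,1/4]$. Let $(\cg,C)$ be generic, and draw $N$ independent samples from the model. We make three assumptions.
\begin{itemize}
\item[(A1)] For all $v\in V$ and $z\ge1$ we have $\PP(Z_v>z)\ge\gamma/z$ and $\PP(X_v>z)\le1/z$.
\item[(A2)] Each edge $v\to x$ of $\cg^\red$ has a witness $(i,j)$ with $b_{vi},b_{vj}\ge\gamma$.
\item[(A3)] In each sample we are given numbers $Y_i$, $i\in O$, with $|\log Y_i-\log(X_i\vee1)|\le\varepsilon$. The margin satisfies $\delta>16\varepsilon$.
\end{itemize}
The errors in (A3) may be chosen by an adversary who sees all the samples. For $\varepsilon=0$ the condition on the margin is just (G2). A known tail index $\alpha\neq1$ is handled by passing to $X^\alpha$, which is again max-linear. Since $X_v\ge c^*_{uv}Z_u$, assumption (A1) implies
\begin{equation}\label{eq:bound}
c^*_{uv}\le1/\gamma\qquad\text{for all }u,v\in V .
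\end{equation}

\begin{remark}\label{rem:local}
These conditions do not deteriorate with the size or depth of the network. Suppose the weights into each node sum to at most $1/2$, and $\PP(Z_v\le z)=e^{-1/(2z)}$. Then $\sum_uc^*_{uv}\le2$, so (A1) holds for every $\gamma\le1/4$. Suppose also that all weights are at least $c$, and that no path has more than $\ell$ consecutive hidden nodes. For an edge $v\to x$ of $\cg^\red$, take the witness $(x,x)$ if $x$ is observed. Otherwise take the first observed nodes on two branches of $T_v$ at $x$. The paths from $v$ to these nodes have hidden interiors, so (A2) holds for every $\gamma\le c^{\ell+1}$.
\end{remark}

The algorithm uses the following constants, which we have not optimized:
\[
\kappa=\frac{\gamma^3}{24},\qquad \tau=\frac{\gamma^4\kappa}{16},\qquad t=\frac{180}{\gamma\kappa\tau^2},\qquad M=\frac Nt,\qquad h=\frac{\gamma\kappa M}{10}.
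\]

\subsection{Node retrieval}
We look for values of $Y_j/Y_i$ that are frequent among the extremes. On those samples we take a low quantile of $Y_k/Y_i$. This is a conditional form of the minimum ratio estimator of \cite{GKL}; quantiles are also used in \cite{TBK}.

\begin{definition}\label{def:mark}
Let $i,j\in O$, possibly equal, and consider the samples with $Y_i,Y_j>t$. Let $r$ be the value of $\log(Y_j/Y_i)$ in one of them. Let $A$ and $A^+$ consist of those in which this value is within $4\varepsilon$ and $8\varepsilon$ of $r$, respectively. If $|A|\ge5\kappa M$, we record a \emph{mark} $\mu$. It has index set $I_\mu=\{i,j\}$ and a vector $p^\mu$, where $p^\mu_k$ is the $(\lfloor h\rfloor+1)$-th smallest value of $Y_k/Y_i$ over $A^+$.
\end{definition}

For $I\subseteq O$, call a sample \emph{$I$-bad} if at least two nodes $u$ satisfy $Z_u\max_{i\in I}b_{ui}>\tau t$, and \emph{$I$-good} otherwise. If exactly one node does, call it the \emph{driver}. A driver $u$ satisfies
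\begin{equation}\label{eq:driver}
X_i\vee\tau t=b_{ui}Z_u\vee\tau t\qquad\text{for all } i\in I .
\end{equation}

\begin{lemma}\label{lem:events}
With probability at least $1-4n^3e^{-h/6}$, the following hold for all $I\subseteq O$ with $1\le|I|\le3$ and all $w\in V$.
\begin{itemize}
\item[(E1)] At most $h$ samples are $I$-bad.
\item[(E2)] At least $6\kappa M$ samples have $Z_w>2t/\gamma^2$, and at least $5h/2$ have $Z_w>2t/\kappa$.
\item[(E3)] At most $4\kappa M$ samples have $X_w>t/(2\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}
Among independent events, the probability that at least two occur is at most the square of the probability that at least one occurs. To see this, condition on the first one that occurs. By (A1), a sample is therefore $I$-bad with probability at most $(3/\tau t)^2$, and the expected count in (E1) is at most $h/2$. Again by (A1), the expected counts in (E2) are at least $12\kappa M$ and $5h$, and the one in (E3) is at most $2\kappa M$.

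By Chernoff's bounds, a binomial variable with mean at most $a$ exceeds $2a$ with probability at most $e^{-a/3}$. One with mean at least $a$ falls below $a/2$ with probability at most $e^{-a/8}$. As $\kappa M\ge10h$, each of the at most $n^3+3n$ statements fails with probability at most $e^{-h/6}$.
\end{proof}

From now on we assume (E1)--(E3). The rest of the analysis is deterministic.

\begin{lemma}\label{lem:marks}
Each mark $\mu$, recorded at a pair $(i,j)$, belongs to a node $w=w_\mu$ with the following properties. We have $m(w;i,j)=w$ and $b_{wi},b_{wj}\ge\kappa$. Moreover, the vector $q^\mu=b_w/b_{wi}$ satisfies
\begin{equation}\label{eq:acc}
e^{-2\varepsilon}q^\mu_k\le p^\mu_k\le e^{2\varepsilon}(q^\mu_k\vee\tau)\qquad\text{for all }k\in O .
\end{equation}
Conversely, if $m(w;i,j)=w$ and $b_{wi},b_{wj}\ge\gamma^2$, then some mark with index set $\{i,j\}$ belongs to $w$.
\end{lemma}

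\begin{proof}
Write $r_u=\log(b_{uj}/b_{ui})$, and say good for $\{i,j\}$-good. In a good sample with $Y_i,Y_j>t$ we have $X_i,X_j>t/2>\tau t$. So there is a driver $u$, with $X_i=b_{ui}Z_u$ and $X_j=b_{uj}Z_u$, and $\log(Y_j/Y_i)$ is within $2\varepsilon$ of $r_u$.

By (E1), the set $A$ contains more than $4\kappa M$ good samples. Let $u$ drive one of them, and put $w=m(u;i,j)$. Then $r_w=r_u$, so $|r_w-r|\le6\varepsilon$. If $u'$ drives any good sample in $A^+$, then $|r_{u'}-r|\le10\varepsilon$. Hence $|r_{u'}-r_w|\le16\varepsilon<\delta$, and $m(u';i,j)=w$. In every such sample, therefore,
\begin{equation}\label{eq:seen}
X_w\ge c^*_{u'w}Z_{u'}=X_i/b_{wi}>t/(2b_{wi}).
\end{equation}
By (E3) this forces $b_{wi}\ge\kappa$. In the same way $b_{wj}\ge\kappa$.

Inequality \eqref{eq:seen} also gives $X_k\ge b_{wk}X_w\ge q^\mu_kX_i$. Thus $Y_k/Y_i\ge e^{-2\varepsilon}q^\mu_k$ in all but at most $h$ samples of $A^+$. This is the lower bound in \eqref{eq:acc}.

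For the upper bound, (E1) and (E2) give more than $h$ samples that are $\{i,j,k\}$-good and have $Z_w>2t/\kappa$. In these samples $w$ is the driver and $X_i,X_j>2t$. Hence $Y_i,Y_j>t$, and $\log(Y_j/Y_i)$ is within $2\varepsilon+6\varepsilon$ of $r$. So they lie in $A^+$. By \eqref{eq:driver} and $\tau t\ge1$, they satisfy $(X_k\vee1)/X_i\le q^\mu_k\vee\tau$. The upper bound follows.

For the converse, at least $6\kappa M-h\ge5\kappa M$ samples are good and have $Z_w>2t/\gamma^2$. They are driven by $w$ and have $Y_i,Y_j>t$. Their values of $\log(Y_j/Y_i)$ are within $4\varepsilon$ of one another. Taking $r$ from one of them produces a mark, and by the second paragraph this mark belongs to $m(w;i,j)=w$.
\end{proof}

Put $\beta=4\tau/\gamma=\gamma^3\kappa/4$. By \eqref{eq:bound}, $q^\mu_k\ge\gamma b_{wk}$ for $w=w_\mu$. Since $e^{2\varepsilon}<2$, inequality \eqref{eq:acc} gives
\begin{equation}\label{eq:large}
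b_{wk}\ge\beta\ \Longrightarrow\ p^\mu_k\ge2\tau\ \Longrightarrow\ q^\mu_k>\tau\ \text{ and }\ |\log(p^\mu_k/q^\mu_k)|\le2\varepsilon .
\end{equation}
Say that marks $\mu,\nu$ \emph{agree on} $I\subseteq O$ if, for all $k,l\in I$,
\[
p^\mu_k,\,p^\nu_k\ge2\tau\qquad\text{and}\qquad\Bigl|\log\frac{p^\mu_kp^\nu_l}{p^\mu_lp^\nu_k}\Bigr|\le8\varepsilon .
\]
Write $\mu\equiv\nu$ if they agree on $I_\mu\cup I_\nu$.

\begin{lemma}\label{lem:agree}
If $\mu,\nu$ agree on $I$, then the profiles of $w_\mu,w_\nu$ are positive and proportional on $I$. If these profiles are proportional on $I$ and at least $\beta$ there, then $\mu,\nu$ agree on $I$. Moreover, $\mu\mapsto w_\mu$ induces a bijection from the classes of $\equiv$ to $W$.
\end{lemma}

\begin{proof}
Suppose the marks agree on $I$. By \eqref{eq:large} the profiles are positive on $I$, and each of their cross ratios on $I$ has logarithm at most $16\varepsilon<\delta$ in absolute value. So the corresponding forks coincide, and the cross ratios equal $1$. The second claim follows directly from \eqref{eq:large}.

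If $\mu\equiv\nu$, then $w_\mu=w_\nu$ by Lemma~\ref{lem:fork}(2). If $w_\mu=w_\nu$, the profile of this node is at least $\kappa\ge\beta$ on $I_\mu\cup I_\nu$, so $\mu\equiv\nu$. It remains to find a mark for each essential node, using Lemma~\ref{lem:marks}. An observed node $i$ has one with index set $\{i\}$, since $b_{ii}=1$. A hidden essential node $v$ has at least two blocks. By (A2) there are $i,j$ in different blocks with $b_{vi},b_{vj}\ge\gamma$, and $m(v;i,j)=v$. So $v$ has a mark too.
\end{proof}

\subsection{Edge retrieval}
Write $\mu\rhd\nu$ if $\mu\not\equiv\nu$, the two marks agree on $I_\nu$, and $p^\mu_k\ge\gamma^2/2$ for all $k\in I_\nu$. Call such a pair \emph{shielded} if there is a mark $\xi\not\equiv\nu$ such that $\mu\rhd\xi$ and $\mu,\xi$ agree on $I_\xi\cup I_\nu$. Discarding shielded pairs plays the role of the transitive reduction.

\begin{lemma}\label{lem:edges}
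There is an edge $v\to x$ in $\cg^\red$ if and only if there is an unshielded pair $\mu\rhd\nu$ with $w_\mu=v$ and $w_\nu=x$.
\end{lemma}

\begin{proof}
We start with two observations.

(a) Let $\mu\rhd\nu$, with nodes $v,x$ and with $I_\nu=\{k,l\}$. By Lemmas~\ref{lem:agree} and~\ref{lem:fork}(1), $x=m(v;k,l)\ne v$. By \eqref{eq:large}, $q^\mu\ge\gamma^2/4$ on $I_\nu$. Hence $b_{vk},b_{vl}\ge\gamma^2\kappa/4$.

(b) Let $v\to y$ be an edge of $\cg^\red$, and let $(k,l)$ be a witness as in (A2). By \eqref{eq:bound}, $b_{yk}=b_{vk}/c^*_{vy}\ge\gamma^2$, and likewise for $l$. So $y$ has a mark $\xi$ with $I_\xi=\{k,l\}$. Every mark $\mu$ of $v$ agrees with $\xi$ on $I_\xi$, by Lemma~\ref{lem:agree}. It also has $q^\mu\ge\gamma^2$ there, hence $p^\mu\ge\gamma^2/2$. Thus $\mu\rhd\xi$.

By (b), every edge arises from some pair $\mu\rhd\nu$. So it suffices to show that such a pair, with nodes $v,x$, is shielded exactly when $v\to x$ is not an edge.

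Suppose $\xi$ shields the pair, and let $y=w_\xi$. Then $y\neq x$. By (a), $y\neq v$ is a fork of $v$, and $b_v=c^*_{vy}b_y$ on $I_\xi$. By proportionality this equality extends to $I_\nu$. So $y$ lies on $\pi(v,k)$ for each $k\in I_\nu$, and hence strictly between $v$ and $x$. Thus $v\to x$ is not an edge.

Conversely, suppose $v\to x$ is not an edge. By (a), $I_\nu$ lies in the block of an edge $v\to y$, and $y\ne x$. Take $\xi$ as in (b). On $I_\xi\cup I_\nu$ we have $b_v=c^*_{vy}b_y$ and $b_v\ge\gamma^2\kappa/4$. By \eqref{eq:bound}, $b_y\ge\beta$ there. So $\mu,\xi$ agree on $I_\xi\cup I_\nu$, and $\xi$ shields the pair.
\end{proof}

We can now assemble the algorithm. It is given neither the number of hidden nodes nor a bound on the in-degree.

\begin{algorithm}[H]
\caption{\texttt{Forkstar}}\label{alg}
\Input{$N$ samples of $(Y_i)_{i\in O}$, and the parameters $\gamma,\varepsilon$}
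\Output{An estimate of $(\cg^\red,C^\red)$}
Compute all marks (Definition~\ref{def:mark}). Stop if $\equiv$ is not an equivalence relation.\\
Create one node for each class of $\equiv$. A class containing a mark with index set $\{i\}$ is the observed node $i$. The other classes are hidden nodes.\\
Choose a representative $\mu_v$ of each class $v$, with $I_{\mu_i}=\{i\}$ for $i\in O$.\\
Add the edge $v\to x$ if there is an unshielded pair $\mu\rhd\nu$ with $\mu\in v$ and $\nu\in x$.\\
Give this edge the weight $p^{\mu_v}_k/p^{\mu_x}_k$, for one such pair and some $k\in I_\nu$.
\end{algorithm}

\begin{theorem}\label{thm:alg}
There is an absolute constant $K$ with the following property. Assume (A1)--(A3), and let $\rho\in(0,1/2]$ and $N\ge K\gamma^{-22}\log(n/\rho)$. With probability at least $1-\rho$, Algorithm~\ref{alg} returns $\cg^\red$, up to the names of the hidden nodes. After a rescaling of the hidden nodes, each weight is correct within a factor $e^{4\varepsilon}$. The number of arithmetic operations and comparisons is polynomial in $|O|$ and $N$.
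\end{theorem}

\begin{proof}
We have $h=(\gamma\kappa\tau)^2N/1800$, which is a constant multiple of $\gamma^{22}N$. For large $K$, Lemma~\ref{lem:events} gives (E1)--(E3) with probability at least $1-\rho$. Lemmas~\ref{lem:agree} and~\ref{lem:edges} then give the nodes and the edges.

Rescale each hidden node $v$ so that its profile becomes $q^{\mu_v}$. For observed nodes this already holds. The index $k$ in line 5 lies in the block of $v\to x$, so the rescaled weight of this edge is $q^{\mu_v}_k/q^{\mu_x}_k$. Before rescaling, $b_{vk}\ge\gamma^2\kappa/4$ by observation (a), and $b_{xk}\ge\kappa$ by Lemma~\ref{lem:marks}. Both are at least $\beta$, so \eqref{eq:large} gives the error bound.

There are at most $|O|^2N$ marks. Each is computed by sorting, and each later test involves at most three marks.
\end{proof}

For exact data, the output is exactly the reduced network, and Theorem~\ref{thm:main} then lists all sparsest representations. In the setting of Remark~\ref{rem:local} with fixed $\ell$, the sample size is polynomial in $1/c$ and logarithmic in $n$. By Proposition~\ref{prop:generic}, randomly perturbed weights on any graph tolerate errors of inverse polynomial size. The trees of Example~\ref{ex:polytree} tolerate $\varepsilon=1/4$.

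Some condition on the margin is needed. Two hidden parents with profiles $(1,1)$ and $(1,e^{\delta})$ can be made to look like a single one by errors of size $\delta$. The factor $\log n$ is needed as well.

\begin{proposition}
Any procedure that finds $\cg^\red$ with probability at least $1/2$, for all models on at most $n$ nodes satisfying (A1)--(A3) with $\gamma=1/4$ and $\varepsilon=0$, needs $\Omega(\log n)$ samples.
\end{proposition}

\begin{proof}
Take $k=\lfloor n/3\rfloor$ disjoint pairs of observed nodes. For each pair independently, choose one of two models with equal probability. In the first, the two variables are independent with distribution function $e^{-1/z}$. In the second, they have a hidden parent with this distribution function, both weights are $1/2$, and their own innovations have distribution function $e^{-1/(2z)}$. The assumptions hold for every choice.

The first law has a positive density, and the second has a nonzero absolutely continuous part. So their total variation distance is $1-a$ for some $a>0$. For $N$ samples the distance is at most $1-a^N$. Even given the exact values of $X_O$, the best probability of deciding all $k$ pairs correctly is at most $(1-a^N/2)^k$. This is less than $1/2$ unless $N=\Omega(\log k)$.
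\end{proof}

\section{Interventions and Outlook}\label{sec:out}

The authors of \cite{AHN} suggest developing tools for MLBNs based on the do-calculus. An intervention can cut a critical path and expose a lighter one, which the observations may not show. The reduced network tells us exactly how much uncertainty this causes.

Let $I\subseteq O$ and $d\in(0,\infty)^I$. The intervention $\mathrm{do}(X_I=d)$ replaces the equation of each $i\in I$ by $X_i=d_i$. The new solution at $j\notin I$ is
\[
X^d_j=\bigvee_{i\in I}a_{ij}d_i\ \vee\ \bigvee_{u\notin I}a_{uj}Z_u ,
\]
where $a_{uj}$ is the largest weight of a path from $u$ to $j$ with no node of $I$ after its first node.

Let $P$ be generated by a generic network. Let $P^-$ be the law of $X^d_{O\setminus I}$ in the reduced network, with the innovations $\widetilde Z_w$. Let $P^+$ be the law of $(X_j\vee\bigvee_{i\in I}b_{ij}d_i)_{j\in O\setminus I}$, where $X_O\sim P$. Both are determined by $P$, by Theorem~\ref{thm:main} and Lemma~\ref{lem:rays}. We write $Q\preceq Q'$ if $Q$ and $Q'$ have a coupling in which the first vector is at most the second.

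\begin{theorem}
In every generic model with observed law $P$, the law $Q$ of $X^d_{O\setminus I}$ satisfies $P^-\preceq Q\preceq P^+$. Among these models, the lower bound is attained and the upper bound is a weak limit.
\end{theorem}

\begin{proof}
The upper bound follows from $a_{uj}\le c^*_{uj}$. For the lower bound, note that each edge $v\to w$ of $\cg^\red$ stands for a path of $\cg$ of the same weight with hidden interior. Likewise, each node $u\ne w$ on the ray of $w$ is hidden, and is joined to $w$ by a critical path with hidden interior. If $w\in W\setminus I$, these paths survive the intervention. Hence $X^d_w\ge c^*_{vw}X^d_v$ for each edge $v\to w$ of $\cg^\red$, and $X^d_w\ge\widetilde Z_w$. Iterating these inequalities shows that $X^d$ dominates the solution in the reduced network. That network is generic and generates $P$, so the bound is attained.

To approach $P^+$, fix $\eta\in(0,1)$ and start from the reduced network. Give each $i\in I$ a new hidden parent $i'$, joined by an edge of weight $1$. If $F_i$ is the distribution function of $\widetilde Z_i$, give $i'$ and $i$ innovations with distribution functions $F_i^{1-\eta}$ and $F_i^{\eta}$. Then, for every node $v$ and every $j\in D(v)\setminus\{v\}$, add an edge $v\to j$ of weight $(1-\eta)b_{vj}$ unless one is present. An edge already present has weight $b_{vj}$.

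The edges added in the last step lie on no critical path, and $i'$ has the same profile and forks as $i$. So the result is a generic network with observed law $P$. It has $(1-\eta)b_{vj}\le a_{vj}\le b_{vj}$ for all $v$ and all $j\in O\setminus I$. The innovations removed by the intervention have distribution functions $F_i^\eta$, so they tend to $0$ in probability as $\eta\to0$. Hence $Q\to P^+$.
\end{proof}

If $\cg$ is acyclic, so are the networks used in this proof. The bounds are then also sharp among DAGs.

Several questions remain. Theorem~\ref{thm:alg} is a theoretical guarantee: its constants are large, and we have not tested the algorithm on data. It would be useful to find the true dependence on $\gamma$, and to handle random errors larger than the margin. Our proofs also use the fact that every hidden node has an innovation of its own, as in \eqref{eq:model}. A hidden node that only relays its parents, such as a river confluence with no local inflow, need not contribute a ray. We do not know when such nodes are identifiable.

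\end{document}
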